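# On the Complexity of Importing the Consequences of OWL Ontologies

Claude

*Autonomous unpublished manuscript*

## Abstract

Kazakov and Ponomaryov proposed semantic importing so that an ontology can reuse what another one implies about selected symbols. Their definition requires models to agree on these symbols. We study the weaker, literal reading, in which exactly the entailed axioms over these symbols are imported. For every description logic between $\mathcal{ALCH}$ or $\mathcal{ALCO}$ and $\mathcal{SROIQ}$, entailment is then undecidable with two imports and no cycles. Among the sixteen logics from $\mathcal{ALC}$ to $\mathcal{ALCHOIQ}$, entailment in acyclic networks is decidable exactly for the four that have neither role inclusions nor nominals. For $\mathcal{ALCH}$ and $\mathcal{ALCHI}$, a tree-shaped import architecture is decidable exactly when it avoids a pattern that we call a fork, and entailment in fork-free trees with $k$ imports is $(k+1)$-ExpTime-complete. We also show that the existence of sequence interpolants for three sentences is undecidable in the guarded and two-variable fragments with equality.

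## 1 Introduction and Motivation

An OWL import exposes every axiom of the imported ontology, including those that merely implement its public vocabulary. Kazakov and Ponomaryov [2017] showed that this causes unwanted interactions, and proposed to attach a signature $\Sigma$ to each import. Their stated aim is to import only the logical implications over $\Sigma$. Their formal definition asks that each model of the importing ontology agree on $\Sigma$ with a model of the imported one. Under this definition, tree-shaped networks cost no more than ordinary reasoning and acyclic networks cost one more exponential, provided the combined axioms stay within the logic. They close by asking whether a different choice of what is imported would lower the complexity.

The most immediate alternative is to import the axioms over $\Sigma$ that the other ontology entails, and nothing else. We call this *deductive importing*. It describes what a user can learn when the owner of an ontology answers entailment queries over $\Sigma$, or publishes the result of forgetting the other symbols. It also lets the owner substitute any ontology with the same public consequences.

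The two mechanisms differ. Suppose that a university ontology contains

$$\mathsf{Mentor}\sqsubseteq\exists\mathsf{advises}.\top,\qquad \mathsf{advises}\sqsubseteq\mathsf{teaches},\qquad \mathsf{advises}\sqsubseteq\mathsf{examines},$$

and that $\mathsf{advises}$ is hidden. Its public consequences include

$$\mathsf{Mentor}\sqcap\forall\mathsf{teaches}.C\sqsubseteq\exists\mathsf{examines}.C$$

for every public concept $C$. Model agreement tells the importer that a mentor teaches and examines the *same* person. The consequences say only that a mentor teaches and examines two persons who are *indistinguishable in the public vocabulary*. The second statement is weaker, but it turns out to be much harder to reason with. Two imports give two notions of indistinguishability, and alternating between them produces a grid.

Our results for deductive importing are collected below. In each row, the logic is the language both of the ontologies and of the imported consequences.

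| Logics | Networks | Entailment | Theorems |
|---|---|---|---|
| $\mathcal{ALC}$, $\mathcal{ALCI}$, $\mathcal{ALCQ}$, $\mathcal{ALCIQ}$ | tree-shaped | ExpTime-complete | 6, 7 |
| the same | acyclic | in 2ExpTime | 6, 7 |
| $\mathcal{ALCH}$ – $\mathcal{SROIQ}$ | two imports | RE-complete | 1 |
| $\mathcal{ALCO}$ – $\mathcal{SROIQ}$ | two imports | RE-complete | 2 |
| $\mathcal{ALCH}$, $\mathcal{ALCHI}$ | any fixed tree architecture with a fork | RE-complete | 4 |
| $\mathcal{ALCH}$, $\mathcal{ALCHI}$ | fork-free trees with $k\ge1$ imports | $(k+1)$-ExpTime-complete | 5, 8 |

For a single ontology with several direct imports, being fork-free means that the import signatures are linearly ordered by inclusion. In Theorems 1 and 2 the importing ontology is in $\mathcal{ALC}$ and the imported ontologies are fixed. The same method yields the result on sequence interpolants (Theorem 3).

Sections 2 and 3 cover earlier work and notation, and Section 4 defines deductive importing. Section 5 shows what imported consequences can enforce, which gives the lower bounds of Section 6. Sections 7 and 8 contain the decision procedures.

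## 2 Related Work

We take ontology networks, and the renaming used in Section 7, from Kazakov and Ponomaryov [2017]. Their undecidability result needs cyclic imports. Import-by-query [Cuenca Grau and Motik, 2012] also accesses a hidden ontology through its public consequences. It asks when these suffice to recover entailment from the *union* of two ontologies, whereas we ask what the consequences themselves entail.

A finite axiomatization of the consequences over $\Sigma$ is a uniform interpolant; see [Lutz and Wolter, 2011] and the survey [Jung, Koopmann and Knorr, 2025]. It need not exist, and its existence is undecidable for hybrid modal logic [Jung, Kołodziejski and Wolter, 2026]. We do not require one. Interpolation is known to make ontology modules behave well under union, and to fail with role inclusions or nominals [Konev et al., 2009; ten Cate et al., 2013]. Our Theorem 6 adapts the usual amalgamation argument [Marx, 1998] to networks.

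The closest results concern the existence of Craig interpolants. For two concepts under an ontology, it is 2ExpTime-complete in $\mathcal{ALCH}$, $\mathcal{ALCO}$ and related logics [Artale et al., 2023]. For two formulas, it is decidable in the guarded fragment GF and the two-variable fragment FO² [Jung and Wolter, 2021]. These problems involve one shared signature. We borrow from these papers the representation of a bisimulation class by a set of types, and the use of a hidden common subrole to generate many bisimilar elements. Hidden odd cycles are a classical counterexample to interpolation, also used by Jung and Wolter. Our contribution concerns the interaction of several signatures. This is also the setting of sequence interpolants in verification [Henzinger et al., 2004; Rümmer, 2026].

Distributed games with imperfect information are decidable but non-elementary when information is hierarchical, and undecidable in general [Peterson and Reif, 1979; Pnueli and Rosner, 1990]. That theory guided our constructions. Our forks are named after the information forks of Finkbeiner and Schewe [2005].

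## 3 Preliminaries

We use the standard description logics (DLs) obtained from $\mathcal{ALC}$ by adding role inclusions ($\mathcal H$), nominals ($\mathcal O$), inverse roles ($\mathcal I$) and qualified number restrictions ($\mathcal Q$), and their extensions up to $\mathcal{SROIQ}$. The universal role may occur only under $\exists$ and $\forall$. For a DL $\mathcal L$, an *$\mathcal L$-role* is a role name or, if $\mathcal L$ has inverses, the inverse of one. An *$\mathcal L$-axiom* is a concept inclusion or a role axiom of $\mathcal L$. Ontologies and signatures are finite. The *$\Sigma$-type* of an element is the set of $\mathcal L$-concepts over $\Sigma$ that it satisfies.

A *$\Sigma$-bisimulation* relates elements that agree on the concept names in $\Sigma$, and has the back and forth properties for the role names in $\Sigma$. It is *two-way* if it has them for the inverses as well. Bisimilar elements satisfy the same $\mathcal{ALC}$-concepts over $\Sigma$, and the converse holds in $\omega$-saturated interpretations. The same is true of two-way bisimulations and $\mathcal{ALCI}$. Every interpretation has an $\omega$-saturated elementary extension. See [Goranko and Otto, 2007] for these facts.

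A *$\Sigma$-covering* is a surjection $h$ between interpretations such that, for every $x$:

- $x$ and $h(x)$ agree on the concept names in $\Sigma$;
- for each role name $r\in\Sigma$, $h$ maps the $r$-successors of $x$ bijectively onto those of $h(x)$, and likewise for $r$-predecessors.

A *domino system* is a triple $\mathcal D=(T,H,V)$ with $T$ finite and $H,V\subseteq T^2$. A *tiling* is a map $f:\mathbb Z^2\to T$ with $(f(x,m),f(x+1,m))\in H$ and $(f(x,m),f(x,m+1))\in V$. The non-existence of a tiling is RE-complete [Berger, 1966]. By König's lemma, a tiling exists if arbitrarily large squares can be tiled.

## 4 Deductive Importing

As in [Kazakov and Ponomaryov, 2017], a *network* is a finite directed multigraph. Each node $p$ carries an ontology $\mathcal O_p$, and an edge $\langle p,\Sigma,q\rangle$ says that $p$ imports the signature $\Sigma$ from $q$. Symbols of $\Sigma$ need not occur in $\mathcal O_q$; one could always make them occur by adding tautologies. All networks in this paper are acyclic.

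**Definition 1.** Fix a DL $\mathcal L$. For a set $\mathcal T$ of axioms, let $\mathrm{Cn}_\Sigma(\mathcal T)$ be the set of $\mathcal L$-axioms over $\Sigma$ entailed by $\mathcal T$. In a network of $\mathcal L$-ontologies, put

$$\mathrm{Th}(p)=\mathcal O_p\cup\bigcup_{\langle p,\Sigma,q\rangle}\mathrm{Cn}_\Sigma(\mathrm{Th}(q)).$$

The node $p$ *deductively entails* a concept inclusion $\alpha$, written $p\vdash\alpha$, if $\mathrm{Th}(p)\models\alpha$.

By induction, every $\mathrm{Th}(p)$ is recursively enumerable, uniformly in the network, so deductive entailment is in RE. It implies entailment under model agreement, but the converse fails.

**Example 1.** Import $\{\mathsf{Mentor},\mathsf{teaches},\mathsf{examines}\}$ from the university ontology into
$$\{\mathsf{Mentor}\sqsubseteq\forall\mathsf{teaches}.\mathsf{Local}\sqcap\forall\mathsf{examines}.\neg\mathsf{Local}\}.$$
Under model agreement, $\mathsf{Mentor}$ is unsatisfiable. Under deductive importing in $\mathcal{ALCH}$, it is satisfied by an element whose two successors differ only on $\mathsf{Local}$.

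Duplicating a node does not change its theory. We may therefore unfold a network into a tree, of at most exponential size, whose root $o$ is the queried node. It suffices to consider queries $C\sqsubseteq\bot$.

**Definition 2.** Consider a tree whose edges are labelled by sets. A *fork* consists of a simple path $e_1,\dots,e_m$ with $m\ge2$, ignoring edge directions, and two items $X,Y$ such that

- $X$ labels $e_1,\dots,e_{m-1}$ but not $e_m$;
- $Y$ labels $e_2,\dots,e_m$ but not $e_1$.

An *architecture* is a finite rooted tree whose edges are labelled by finite sets of letters. A network *conforms* to it if the network has this tree as its graph, and its import signatures arise by replacing the letters with pairwise disjoint, possibly empty signatures.

Thus an architecture records which vocabularies travel along which imports. If it is fork-free, then so is every conforming network.

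For logics without nominals, deductive entailment has a description in terms of models. Write $R\sqsubseteq^*S$ if $R\sqsubseteq S$ follows from given role inclusions by reflexivity, transitivity and taking inverses. To *close* a tree-shaped network, proceed bottom-up. For each edge $\langle p,\Sigma,q\rangle$, add to $\mathcal O_p$ the nontrivial inclusions $R\sqsubseteq S$ over $\Sigma$ such that $R\sqsubseteq^*S$ in $\mathcal O_q$. This takes polynomial time and changes no theory.

A *witness* for a concept $C$ is a family of models $\mathcal I_p\models\mathcal O_p$ such that $C^{\mathcal I_o}\neq\emptyset$ and, for each edge $\langle p,\Sigma,q\rangle$, every $\Sigma$-type realized in $\mathcal I_p$ is realized in $\mathcal I_q$.

**Lemma 1.** *Let $\mathcal L$ be $\mathcal{ALC}$, $\mathcal{ALCI}$, $\mathcal{ALCQ}$, $\mathcal{ALCIQ}$, $\mathcal{ALCH}$ or $\mathcal{ALCHI}$. In a closed tree-shaped network, $o\nvdash C\sqsubseteq\bot$ iff $C$ has a witness. The witness can be chosen to consist of $\omega$-saturated models.*

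*Proof.* Suppose $o\nvdash C\sqsubseteq\bot$. Then every $\mathrm{Th}(p)$ is consistent, because $\top\sqsubseteq\bot$ would be exported up to the root. Take a disjoint union of models of $\mathrm{Th}(p)$ that realizes every concept satisfiable with respect to $\mathrm{Th}(p)$. Let $\mathcal I_p$ be an $\omega$-saturated elementary extension of it.

Consider an edge $\langle p,\Sigma,q\rangle$. If a $\Sigma$-concept $C'$ is nonempty in $\mathcal I_p$, then $\mathrm{Th}(q)\not\models C'\sqsubseteq\bot$, so $C'$ is nonempty in $\mathcal I_q$. By saturation, $\mathcal I_q$ realizes every $\Sigma$-type realized in $\mathcal I_p$.

For the converse, we first note that a set of $\mathcal{ALCHI}$-axioms entails $R\sqsubseteq S$ only if $R\sqsubseteq^*S$ or it entails $\exists R.\top\sqsubseteq\bot$. Indeed, a model with an $R$-edge can be unravelled into a tree in which a step along a role $R'$ carries exactly the $\sqsubseteq^*$-superroles of $R'$. Hence, by bottom-up induction, $\mathrm{Th}(p)$ is equivalent to the closed ontology $\mathcal O_p$ together with the imported *concept* inclusions.

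In a witness, every concept inclusion over $\Sigma$ that holds in $\mathcal I_q$ holds in $\mathcal I_p$. A second bottom-up induction gives $\mathcal I_p\models\mathrm{Th}(p)$ for all $p$. ∎

## 5 Expressiveness of Deductive Imports

Our lower bounds import two kinds of small ontologies:

$$\mathrm{Tw}(A)=\{A\sqsubseteq\exists u.\top,\ \ u\sqsubseteq r,\ \ u\sqsubseteq t\},$$

$$\mathrm{Cyc}=\{A\sqsubseteq\{c_0\}\sqcup\dots\sqcup\{c_4\}\}\cup\{\{c_j\}\sqsubseteq\exists t.\{c_{j+1}\}\mid j\in\mathbb Z_5\}.$$

An element has *$\Sigma$-twins* if it has an $r$-successor and a $t$-successor that are $\Sigma$-bisimilar.

**Lemma 2.** *Let $A,r,t\in\Sigma$, let $\mathcal I$ be $\omega$-saturated, and let $x\in A^{\mathcal I}$.*

*(a) If $\mathcal I$ satisfies the $\mathcal{ALC}$-inclusions over $\Sigma$ entailed by $\mathrm{Tw}(A)$, then $x$ has $\Sigma$-twins.*

*(b) $\mathrm{Cyc}$ entails $A\sqcap C\sqsubseteq\exists t^5.C$ for all $C$, where $\exists t^5$ denotes five nested restrictions. If $\mathcal I$ satisfies these inclusions for all $\mathcal{ALC}$-concepts $C$ over $\Sigma$, then a $t$-path of length five leads from $x$ to an element $\Sigma$-bisimilar to $x$.*

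*Proof.* (a) Fix finitely many $\mathcal{ALC}$-concepts over $\Sigma$, and let $K$ range over the conjunctions that contain each of them or its negation. The $u$-successor shows that $\mathrm{Tw}(A)$ entails $A\sqsubseteq\bigsqcup_K(\exists r.K\sqcap\exists t.K)$. By saturation, $x$ has an $r$-successor and a $t$-successor that agree on all such concepts.

(b) In a model of $\mathrm{Cyc}$, each element of $A$ returns to itself in five $t$-steps. The second claim follows by saturation. ∎

The next lemma provides models of the imported consequences.

**Lemma 3.** *Let $\mathcal G$ be $\mathrm{Tw}(A)$ or $\mathrm{Cyc}$, and let $\Sigma$ contain neither $u$ nor individual names. Suppose there is a $\Sigma$-covering from $\mathcal I$ onto a model of $\mathcal G$ without self-loops. Then $\mathcal I\models\mathrm{Cn}_\Sigma(\mathcal G)$, for every $\mathcal L\subseteq\mathcal{SROIQ}$.*

*Proof.* By induction on concepts, $x$ and $h(x)$ satisfy the same $\mathcal{SROIQ}$-concepts over $\Sigma$. Local bijectivity handles role restrictions, and surjectivity handles the universal role. Self restrictions are false on both sides. Thus $\mathcal I$ satisfies the entailed concept inclusions.

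Every role axiom over $\Sigma$ entailed by $\mathcal G$ is valid. A counterexample to it becomes a model of $\mathcal G$ after emptying $A$ and $u$ and, for $\mathrm{Cyc}$, adding a disjoint five-cycle. ∎

We now use bisimilarity to pass a row of tiles from one $r$-path to another. In this section and in Theorems 1–4, the indices of $E,P,A,K,\Gamma,\Sigma$ are read modulo 2.

For a domino system $\mathcal D$, the names $P^i_\tau$, $\tau\in T$, form *track $i$*. Put $\Gamma_i=\{r\}\cup\{P^i_\tau\mid\tau\in T\}$. Let $\mathrm{Rows}(\mathcal D)$ consist of the following axioms, for $i=0,1$ and $\tau\in T$:

$$E_i\sqsubseteq\exists r.\top\sqcap\forall r.E_i\sqcap\bigsqcup_{(\tau_1,\tau_2)\in V}(P^{i+1}_{\tau_1}\sqcap P^{i}_{\tau_2}),\tag{1}$$

$$P^i_\tau\sqsubseteq\forall r.\bigsqcup_{(\tau,\tau')\in H}P^i_{\tau'},\qquad\qquad P^i_\tau\sqcap P^i_{\tau'}\sqsubseteq\bot\quad(\tau'\ne\tau).\tag{2}$$

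An $r$-path in $E_i$ thus carries two adjacent rows, with the upper one on track $i$. A *ladder* is a sequence $y_0,\dots,y_n$ such that each $y_m$ satisfies $\exists r.\top\sqcap\forall r.E_m$ and, for $m<n$, is $\Gamma_m$-bisimilar to $y_{m+1}$.

**Lemma 4.** *If a model of $\mathrm{Rows}(\mathcal D)$ contains arbitrarily long ladders, then $\mathcal D$ has a tiling.*

*Proof.* Choose an infinite $r$-path from $y_0$ and transfer it along the ladder by bisimilarity. This gives $r$-paths $y_m,z_{m,1},z_{m,2},\dots$ such that $z_{m,x}$ lies in $E_m$ and agrees with $z_{m+1,x}$ on track $m$.

Let $f(x,m)$ be the unique tile on track $m+1$ at $z_{m,x}$. The horizontal conditions hold by (2). The tile on track $m$ at $z_{m,x}$ is $f(x,m+1)$, so the vertical conditions hold by (1). Hence arbitrarily large squares can be tiled. ∎

Put $\Sigma_i=\Gamma_i\cup\{t,A_0,A_1\}$, and let $\mathcal O_{\mathcal D}$ extend $\mathrm{Rows}(\mathcal D)$ by

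$$E_i\sqcap A_i\sqsubseteq\forall t.(E_{i+1}\sqcap A_{i+1}),\qquad i=0,1.\tag{3}$$

**Lemma 5.** *Let $y$ satisfy $E_0\sqcap A_0$ in a model of $\mathcal O_{\mathcal D}$. Suppose that, for $i=0,1$, every element of $A_i$ reachable from $y$ along $r$ and $t$ has $\Sigma_i$-twins. Then $\mathcal D$ has a tiling.*

*Proof.* We construct ladders $y_0,\dots,y_n$ of reachable elements with $y_m\in E_m$ and $y_n\in A_n$. For $n=0$, take $y$.

Given such a ladder, let the $r$-successor $z_n$ and the $t$-successor $z_{n+1}$ be $\Sigma_n$-twins of $y_n$. For $m=n-1,\dots,0$, choose an $r$-successor $z_m$ of $y_m$ that is $\Gamma_m$-bisimilar to $z_{m+1}$. By (1), $z_m\in E_m$ for $m\le n$. By (3), $z_{n+1}$ satisfies $E_{n+1}\sqcap A_{n+1}$. So $z_0,\dots,z_{n+1}$ is a longer ladder of the same kind, and Lemma 4 applies. ∎

## 6 Hardness Results

**Theorem 1.** *Let $\mathcal{ALCH}\subseteq\mathcal L\subseteq\mathcal{SROIQ}$. Deductive entailment is RE-complete, already for an $\mathcal{ALC}$-ontology that imports from the two fixed ontologies $\mathrm{Tw}(A_0)$ and $\mathrm{Tw}(A_1)$.*

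*Proof.* Let $\mathcal O_{\mathcal D}$ import $\Sigma_i$ from $\mathrm{Tw}(A_i)$, for $i=0,1$. We show that $E_0\sqcap A_0\sqsubseteq\bot$ is entailed iff $\mathcal D$ has no tiling. If it is not entailed, there is an $\omega$-saturated countermodel, and Lemmas 2(a) and 5 give a tiling.

Conversely, let $f$ be a tiling. Define an interpretation $\mathcal I$ on $\mathbb Z^3$ as follows. The element $(d,a,b)$

- has the single $r$-successor $(d+1,a,b)$;
- has the single $t$-successor $(d+1,a,b+1)$ if $d$ is even, and $(d+1,a+1,b)$ if $d$ is odd;
- belongs to $A_i$ iff $d\equiv i\pmod 2$;
- carries $f(d,2a+1)$ on track 0 and $f(d,2b)$ on track 1;
- belongs to $E_0$ iff $b=a$, and to $E_1$ iff $b=a+1$.

Elements of $E_0$ carry rows $2a$ and $2a+1$, and elements of $E_1$ carry rows $2a+1$ and $2a+2$. So (1) and (2) hold. Axiom (3) follows from the definition of $t$, and $(0,0,0)$ satisfies $E_0\sqcap A_0$.

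The concept names in $\Sigma_0$ do not depend on $b$. Deleting that coordinate is therefore a $\Sigma_0$-covering onto an interpretation $\mathcal J_0$ on $\mathbb Z^2$ without self-loops. In $\mathcal J_0$, the $r$-successor and the $t$-successor of each element of $A_0$ coincide. Interpreting $u$ as $r\cap t$ makes $\mathcal J_0$ a model of $\mathrm{Tw}(A_0)$.

In the same way, deleting $a$ is a $\Sigma_1$-covering onto a model $\mathcal J_1$ of $\mathrm{Tw}(A_1)$. By Lemma 3, $\mathcal I$ satisfies both sets of imported consequences. ∎

**Theorem 2.** *Let $\mathcal{ALCO}\subseteq\mathcal L\subseteq\mathcal{SROIQ}$. Deductive entailment is RE-complete, already for an $\mathcal{ALC}$-ontology that imports twice from the fixed ontology $\mathrm{Cyc}$.*

*Proof.* Put $\Sigma_i^\circ=\Gamma_i\cup\{A,t\}$. Let $\mathcal O^\circ_{\mathcal D}$ extend $\mathrm{Rows}(\mathcal D)$ by

$$K_i\sqsubseteq A\sqcap\neg K_{i+1}\sqcap\exists r.\top\sqcap\forall r.E_i\sqcap\forall t.K_{i+1},\qquad i=0,1,$$

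and let it import $\Sigma_0^\circ$ and $\Sigma_1^\circ$ separately from $\mathrm{Cyc}$. The query is $K_0\sqsubseteq\bot$.

Consider an $\omega$-saturated countermodel. Since five is odd, Lemma 2(b) shows that every element of $K_i$ is $\Gamma_i$-bisimilar to an element of $K_{i+1}$. This gives arbitrarily long ladders, and hence a tiling.

Conversely, let $f$ be a tiling. Take a directed $t$-cycle of ten *hubs*, all in $A$ and alternately in $K_0$ and $K_1$. For each hub in $K_i$ and each integer $m\equiv i\pmod2$, add a fresh infinite $r$-path $z_0,z_1,\dots$ and an $r$-edge from the hub to $z_0$. Put $z_x$ into $E_i$, with $f(x,m+1)$ on track $i$ and $f(x,m)$ on the other track. The result is a model $\mathcal I$ of $\mathcal O^\circ_{\mathcal D}$.

In the $\Sigma_i^\circ$-reduct, the same tree hangs from every hub. It has one path displaying row $\ell$ for each integer $\ell\equiv i+1\pmod2$. Write $\mathcal M_i^n$ for a $t$-cycle of $n$ hubs with a copy of this tree at each hub. The reduct is $\mathcal M_i^{10}$, which covers $\mathcal M_i^5$. Naming the hubs turns $\mathcal M_i^5$ into a model of $\mathrm{Cyc}$. By Lemma 3, $\mathcal I$ is a countermodel to the query. ∎

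This construction also applies outside description logic. A *sequence interpolant* for sentences $\varphi_0,\varphi_1,\varphi_2$ is a pair of sentences $\chi_0,\chi_1$ with

$$\varphi_0\models\chi_0,\qquad\chi_0\wedge\varphi_1\models\chi_1,\qquad\chi_1\wedge\varphi_2\models\bot,$$

where $\chi_j$ uses only symbols that occur both in $\varphi_0,\dots,\varphi_j$ and in the remaining sentences.

**Theorem 3.** *Let $\mathcal F$ be GF or FO², with equality and without constants. It is undecidable whether three jointly unsatisfiable $\mathcal F$-sentences have a sequence interpolant in $\mathcal F$.*

*Proof.* Let $\psi$ be the standard translation of $\mathcal O^\circ_{\mathcal D}$ together with $\exists x\,K_0(x)$. For FO², let $\gamma_i$ be the translation of $\mathrm{Cyc}$, with the nominals replaced by fresh unary predicates asserted to be singletons. For GF, let $\gamma_i$ be

$$\forall x_0\Big(A(x_0)\to\exists x_1\dots x_4\big(U_i(x_0,\dots,x_4)\wedge\bigwedge_{j\in\mathbb Z_5}t(x_j,x_{j+1})\big)\Big).$$

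In both cases, $\gamma_0$ and $\gamma_1$ use different fresh symbols, and we add tautologies so that $\gamma_i$ mentions all of $\Sigma_i^\circ$. The sentences $\gamma_0,\psi,\gamma_1$ are jointly unsatisfiable, because $K_0$ and $K_1$ cannot alternate along a closed walk of length five.

By compactness, they have a sequence interpolant iff $\psi$ is inconsistent with the union, for $i=0,1$, of the $\mathcal F$-consequences of $\gamma_i$ over $\Sigma_i^\circ$. These consequences include the inclusions of Lemma 2(b). So consistency gives a tiling, as in Theorem 2.

For the converse, $\mathcal M_i^5$ expands to a model of $\gamma_i$. It therefore suffices to show that $\mathcal M_i^{10}$ and $\mathcal M_i^5$ satisfy the same $\mathcal F$-sentences.

For GF, the guarded sets are the singletons and the edges. Neither structure has a self-loop or two edges between the same elements. The restrictions of the covering to guarded sets are thus partial isomorphisms. By surjectivity and local bijectivity, they form a guarded bisimulation.

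For FO², put two elements in the same class if they occupy the same position in their copies of the tree. Let $x,x'$ be elements of one class, one in each structure, and let $y$ be any element on the side of $x$. We need $y'$ in the class of $y$ such that $(x,y)$ and $(x',y')$ satisfy the same atoms. If $y$ equals or is adjacent to $x$, take $x'$ or its corresponding neighbour. Otherwise take $y'$ distinct from and not adjacent to $x'$. This is possible because each class has at least five elements in each structure, of which at most three are excluded. This is a winning strategy in the two-pebble game. ∎

Next we show that the reduction of Theorem 1 fits into every fork, whatever the directions of its edges.

**Theorem 4.** *Let $\mathcal L$ be $\mathcal{ALCH}$ or $\mathcal{ALCHI}$. For every architecture with a fork, deductive entailment in conforming networks is RE-complete.*

*Proof.* Let the fork have letters $X,Y$, edges $e_1,\dots,e_m$ and nodes $v_0,\dots,v_m$. Take a fresh concept name $S$ and fresh roles $s,s_*$, and put $\Sigma_i^+=\Sigma_i\cup\{S,s\}$. Replace $X$ by $V_X=\Sigma_0^+$. Replace $Y$ by a disjoint primed copy $V_Y$ of $\Sigma_1^+$, and all other letters by the empty signature. Assign the ontologies as follows.

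- The node $v_0$ carries $\mathrm{Tw}(A_0)$, and $v_m$ carries the primed copy of $\mathrm{Tw}(A_1)$.
- The node $v_1$ carries $\mathcal O_{\mathcal D}$, the axiom $S\sqsubseteq\exists s.(E_0\sqcap A_0)$, and equivalences between the symbols of $\Sigma_1^+$ and their primed copies.
- The node $v_*$ of the path nearest to the root additionally carries $\top\sqsubseteq\exists s_*.(S\sqcap S')$.

There are no other axioms. We close the network and show that $\top$ has a witness iff $\mathcal D$ has a tiling. The theorem then follows from Lemma 1.

Take a saturated witness and an element of $S\sqcap S'$ at $v_*$. Following the path downwards on both sides, choose elements $x_j$ of $\mathcal I_{v_j}$ such that $x_{j-1}$ and $x_j$ are bisimilar over the signature of $e_j$. Then $x_1$ is $V_X$-bisimilar to $x_0$ and $V_Y$-bisimilar to $x_m$. It belongs to $S$ or $S'$, and hence to both. So it has an $s$-successor $y$ in $E_0\sqcap A_0$.

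At $v_1$, symbols coincide with their primed copies. Every element reachable from $y$ along $r,t$ is therefore $V_X$-bisimilar to an element at $v_0$, and $V_Y$-bisimilar to an element at $v_m$. If it lies in $A_i$, the corresponding element has a single successor along both roles, and pulling that successor back gives $\Sigma_i$-twins. Lemma 5 yields a tiling.

Conversely, given a tiling, take $\mathcal I,\mathcal J_0,\mathcal J_1$ from Theorem 1. Add to each a new element in $S$ and $S'$. Give it $s$-edges to all elements with $d=0$, and $s_*$-edges from all elements. In $\mathcal I$ and $\mathcal J_1$, interpret primed symbols like unprimed ones. The projections extend to surjective two-way bisimulations from $\mathcal I$ to $\mathcal J_0$ over $V_X$, and from $\mathcal I$ to $\mathcal J_1$ over $V_Y$.

Removing $e_1$ and $e_m$ splits the tree into three components. Use $\mathcal J_0$, $\mathcal I$ and $\mathcal J_1$ throughout the components of $v_0$, $v_1$ and $v_m$, respectively. Closing the network sends no nontrivial role inclusion across $e_1$ or $e_m$, so each node receives a model of its closed ontology. These two edges have signatures $V_X$ and $V_Y$, so the models form a witness. ∎

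In particular, two imports with *disjoint* signatures already cause undecidability in these logics. Without forks, each import can still add an exponential.

**Theorem 5.** *Let $\mathcal{ALCH}\subseteq\mathcal L\subseteq\mathcal{SROIQ}$ and $k\ge1$. Deductive entailment is $(k+1)$-ExpTime-hard for an $\mathcal{ALC}$-ontology that imports signatures $\Omega_1\supseteq\dots\supseteq\Omega_k$ from $\mathrm{Tw}(A_1),\dots,\mathrm{Tw}(A_k)$.*

*Proof sketch.* Repeated use of twins creates a family of elements that is partitioned by $k$ nested bisimilarity relations. The classes at one level serve as the memory cells of a counter, and this counter schedules exponentially many classes at the next level. The classes at the last level hold the tape of an alternating machine with $k$-fold exponential space. The full proof is in the Appendix.

## 7 Reduction to Classical Entailment

Without role inclusions and nominals, elements with the same public type can be identified. One difference from model agreement remains: an imported ontology may need witnesses for hidden roles, and the importer need not contain them. We therefore give each node its own domain.

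Let $\mathcal N$ be tree-shaped and let $C$ be a concept. Following Kazakov and Ponomaryov, give each node $p$ a copy $\sigma_p$ of all symbols of $\mathcal N$ and $C$. Identify the copies of a symbol at the two ends of an edge whenever that edge imports it. Read $\mathcal O_p$ over $\sigma_p$, and $C$ over $\sigma_o$. For each resulting symbol $X$, the set $N_X=\{p\mid X\in\sigma_p\}$ is connected. Put $N_{r^-}=N_r$.

With fresh concept names $D_p$, let $\mathcal U$ consist of

- $D_p\sqcap C_1\sqsubseteq C_2$, for each $C_1\sqsubseteq C_2$ in $\mathcal O_p$;
- $D_p\sqsubseteq\forall R.D_p$, for each $\mathcal L$-role $R$ over $\sigma_p$;
- $D_p\sqsubseteq D_q$, for each edge from $p$ to $q$.

**Theorem 6.** *Let $\mathcal L$ be $\mathcal{ALC}$, $\mathcal{ALCI}$, $\mathcal{ALCQ}$ or $\mathcal{ALCIQ}$, and let $\mathcal N$ be tree-shaped. Then $o\vdash C\sqsubseteq\bot$ iff $\mathcal U\models D_o\sqcap C\sqsubseteq\bot$.*

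*Proof.* If a model of $\mathcal U$ has an element in $D_o\sqcap C$, its restrictions to the sets $D_p$ form a witness for $C$. For the converse, take a saturated witness $(\mathcal I_p)$ from Lemma 1.

*Matching successors.* For an edge $\langle p,\Sigma,q\rangle$, let $\approx$ denote equality of $\Sigma$-types on the disjoint union of $\mathcal I_p$ and $\mathcal I_q$. We arrange the following property.

(∗) If $x\approx x'$, $R$ is an $\mathcal L$-role over $\Sigma$, and $n\ge1$, then $x$ has at least $n$ $R$-successors in a given $\approx$-class iff $x'$ does.

With number restrictions, (∗) follows from saturation. Without them, saturation gives it for $n=1$. In that case we replace each element by infinitely many copies, joining two copies whenever their originals are joined. This changes no $\mathcal L$-concept and gives (∗) for all $n$.

Now pass to a countable elementary substructure of the many-sorted structure formed by all $\mathcal I_p$ and all relations $\approx$. Property (∗) is preserved. Whenever $x\approx x'$, there is now a bijection between their $R$-successors that respects $\approx$. It can be chosen to contain any one prescribed $\approx$-pair of successors.

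*Threads.* For a connected set $W$ of nodes, a *thread* on $W$ is a tuple $(x_p)_{p\in W}$, with $x_p$ in $\mathcal I_p$, that respects $\approx$ along the edges. The *cone* of $W$ consists of its top node and all descendants of that node. By the witness property, every thread on $W$ extends to the cone.

Suppose that $W\subseteq N_R$. Composing the bijections along the edges of $W$ gives a set of threads whose $p$-components list the $R$-successors of $x_p$ exactly once, for every $p\in W$. Since $W$ is a tree, this set can be chosen to contain any one prescribed thread of successors.

*The model.* We build a tree interpretation whose elements $z$ are labelled by threads on cones $K(z)$. The root is labelled by a thread on the whole network with $x_o\in C^{\mathcal I_o}$.

Given $z$ and an $\mathcal L$-role $R$ with $W=K(z)\cap N_R\ne\emptyset$, choose a set of successor threads on $W$ as above. For each of them, create an $R$-successor $z'$ of $z$, labelled by an extension of the thread to the cone of $W$. Note that $K(z')\cap N_R=W$. There is one exception. If $z$ was itself created along $R^-$, we prescribe the thread of its parent on $W$ and create no element for that thread.

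Put $z$ into $D_p$ iff $p\in K(z)$. Put it into any other concept name $A$ iff $x_p\in A^{\mathcal I_p}$ for some $p\in K(z)\cap N_A$. By connectedness, all such $p$ give the same answer.

For every $p$, the set $D_p$ is closed under the $\mathcal L$-roles over $\sigma_p$. On this set, the map $z\mapsto x_p$ respects the concept names of $\sigma_p$ and is bijective on successors along these roles. It therefore preserves all $\mathcal L$-concepts over $\sigma_p$. Since cones are closed under descendants, we have a model of $\mathcal U$, and its root satisfies $D_o\sqcap C$. ∎

## 8 Membership Results

**Theorem 7.** *Let $\mathcal L$ extend $\mathcal{ALC}$ by any subset of $\{\mathcal H,\mathcal O,\mathcal I,\mathcal Q\}$. Deductive entailment in acyclic $\mathcal L$-networks is decidable iff $\mathcal L$ has neither $\mathcal H$ nor $\mathcal O$. In that case it is in 2ExpTime, and it is ExpTime-complete for tree-shaped networks.*

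*Proof.* Theorems 1 and 2 give the undecidable cases. Classical entailment in the other four logics is ExpTime-complete [Tobies, 2001]. The ontology $\mathcal U$ has polynomial size in the unfolded network, so Theorem 6 gives the upper bounds. ∎

For the rest of this section, $\mathcal L$ is $\mathcal{ALCH}$ or $\mathcal{ALCHI}$. Roles are $\mathcal L$-roles, and bisimulations are two-way in the second case. A *$\Sigma$-morphism* is a function whose graph is a $\Sigma$-bisimulation. It is convenient to admit empty interpretations.

We will remove the imports one at a time, starting with a largest signature. This requires a language that can describe the images of its own models under morphisms.

**Definition 3.** A *specification* is a finite set of sentences of the forms

$$\text{(S1)}\ \ \forall x\,\beta(x),\qquad\text{(S2)}\ \ \forall x\,(A(x)\to\exists y\,\varphi),\qquad\text{(S3)}\ \ \forall x\forall y\,(R(x,y)\to\varphi).$$

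Here $\beta$ is a Boolean combination of concept names. The formula $\varphi$ is built with $\wedge$ and $\vee$ from role atoms $R'(x,y)$ and from Boolean combinations of concept names applied to $x$ or $y$.

Introducing fresh names for subconcepts turns an $\mathcal L$-ontology into a specification of polynomial size.

Fix a finite signature containing the symbols of a specification. A *sort* $\theta$ is a set of its concept names that satisfies the sentences (S1). A triple $(\theta,\rho,\theta')$, with $\rho$ a set of roles, describes the atoms true of a pair $(x,y)$. It is *admissible* if it satisfies the implications in (S3). For $\mathcal{ALCHI}$ we require the same of the reversed triple $(\theta',\rho^-,\theta)$.

Role atoms occur only positively in each $\varphi$. So, for fixed $\theta$ and $\theta'$, the admissible sets $\rho$ are closed under union.

**Lemma 6.** *It is decidable in exponential time whether a specification has a model in which a given concept name is nonempty.*

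*Proof.* Start with all sorts. Repeatedly delete a sort $\theta$ if, for some sentence (S2) with $A\in\theta$, no admissible triple $(\theta,\rho,\theta')$ with undeleted $\theta'$ satisfies $\varphi$. Sorts realized in a model are never deleted. The surviving sorts form a model when $\theta$ is joined to $\theta'$ by the union of all admissible $\rho$. ∎

**Lemma 7.** *Let $\mathcal S$ be a specification, $\Sigma$ a signature, and let finitely many concept names be designated as markers. One can compute in exponential time a specification $\mathcal S^\Sigma$, over $\Sigma$ and fresh concept names including a name $\hat F$ for each marker $F$, such that the following are equivalent for every $\Sigma$-interpretation $\mathcal M$ and subsets $M_F$ of its domain:*

1. *$\mathcal M$ expands to a model of $\mathcal S^\Sigma$ in which each $\hat F$ denotes $M_F$.*
2. *There are a model $\mathcal I$ of $\mathcal S$ and a $\Sigma$-morphism $h:\mathcal I\to\mathcal M$ with $h(F^{\mathcal I})=M_F$ for all markers $F$.*

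*Proof.* Form sorts and triples over the symbols of $\mathcal S$, the symbols of $\Sigma$ and the markers. Introduce a name $X_\theta$ for each sort. These names need not be disjoint. Write $[\rho,\theta']$ for the conjunction of $X_{\theta'}(y)$ with all atoms $R(x,y)$ such that $R\in\rho$ is over $\Sigma$. The specification $\mathcal S^\Sigma$ states:

- (i) Elements of $X_\theta$ satisfy exactly those concept names of $\Sigma$ that belong to $\theta$.
- (ii) $\hat F$ is the union of the $X_\theta$ with $F\in\theta$.
- (iii) For each role $R$ over $\Sigma$ and each $\theta$, $\ R(x,y)\to\neg X_\theta(x)\vee\bigvee[\rho,\theta']$. The disjunction ranges over admissible $(\theta,\rho,\theta')$ with $R\in\rho$.
- (iv) For each sentence (S2) and each $\theta$ containing $A$, $\ X_\theta(x)\to\exists y\bigvee[\rho,\theta']$. The disjunction ranges over admissible $(\theta,\rho,\theta')$ that satisfy $\varphi$.

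Assume condition 2, and let $X_\theta$ be the image of the elements of sort $\theta$. Then (i) and (ii) hold. Statement (iv) holds because $h$ preserves edges over $\Sigma$. For (iii), lift the given $R$-edge to $\mathcal I$ by the back property, and use the triple that describes the lifted pair.

Assume condition 1. Let $\mathcal I$ consist of the pairs $(m,\theta)$ with $m\in X_\theta$, and give $(m,\theta)$ the sort $\theta$. Join $(m,\theta)$ to $(m',\theta')$ by the union of all $\rho$ such that $(\theta,\rho,\theta')$ is admissible and every role of $\rho$ over $\Sigma$ holds of $(m,m')$. For $\mathcal{ALCHI}$, this definition is compatible with reversing pairs.

The union is admissible, so the sentences (S3) hold. The sentences (S2) hold by (iv) and positivity. The projection $(m,\theta)\mapsto m$ respects the concept names of $\Sigma$ by (i). It has the forth property by construction and the back property by (iii). By (ii), it maps the markers as required. ∎

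**Theorem 8.** *Let $\mathcal L$ be $\mathcal{ALCH}$ or $\mathcal{ALCHI}$. Deductive entailment in fork-free tree-shaped networks is decidable. For each fixed $k$, it is in $(k+1)$-ExpTime for such networks with $k$ imports.*

*Proof.* We solve a more general problem. A *linked system* is a tree with a specification at each node and a *goal* concept name at one node. Each edge is a tuple $(p,F,\Sigma,q,F')$, where $F$ and $F'$ are concept names. A *solution* assigns a model $\mathcal I_p$ to each specification so that:

- the goal is nonempty;
- for each edge, every element of $F^{\mathcal I_p}$ is $\Sigma$-bisimilar to an element of $F'^{\,\mathcal I_q}$.

By Lemma 1, non-entailment reduces to the solvability of a linked system with the same tree and signatures. The goal is a name for $C$, and all $F,F'$ are names for $\top$.

Choose an edge $e=(p,F,\Sigma,q,F')$ with $|\Sigma|$ largest. Adjacent edges have comparable signatures, since otherwise they would form a fork. So $\Sigma$ contains the signature of every edge adjacent to $e$.

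At $p$ and at $q$, designate as markers the names used by incident edges and by the goal. Contract $e$, and give the new node the specification

$$\mathcal S_p^\Sigma\ \cup\ \mathcal S_q^\Sigma\ \cup\ \{\forall x\,(\hat F(x)\to\hat F'(x))\}.$$

The two applications of Lemma 7 use disjoint fresh names. In the remaining edges and the goal, replace each marker by its hatted version.

*Solvability is preserved.* Given an old solution, let $\mathcal M$ be the quotient by $\Sigma$-bisimilarity of the disjoint union of the $\Sigma$-reducts of $\mathcal I_p$ and $\mathcal I_q$. Both quotient maps are $\Sigma$-morphisms, and the image of $F^{\mathcal I_p}$ lies in that of $F'^{\,\mathcal I_q}$. By Lemma 7, $\mathcal M$ expands to a model of the new specification.

Conversely, from a model $\mathcal M$ of the new specification, Lemma 7 gives models $\mathcal I_p$ and $\mathcal I_q$ with $\Sigma$-morphisms into $\mathcal M$. Elements with the same image are $\Sigma$-bisimilar, so the condition for $e$ holds.

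In both directions, each marker is mapped onto its hatted version. The maps are also morphisms for every subset of $\Sigma$. Hence the goal and the conditions for the adjacent edges transfer.

*No fork is created.* A fork in the contracted tree is either a path of the old tree, or becomes one when $e$ is inserted between consecutive edges $e_j,e_{j+1}$. In the second case $X$ labels $e_j$ and $Y$ labels $e_{j+1}$, so both belong to $\Sigma$. Either way, the old tree would have had a fork.

Each contraction increases the size by at most one exponential. After $k$ contractions a single specification remains, and Lemma 6 applies. ∎

Together with Theorems 4 and 5, this gives the classification.

**Corollary 1.** *Let $\mathcal L$ be $\mathcal{ALCH}$ or $\mathcal{ALCHI}$. Deductive entailment in the networks conforming to a given architecture is decidable iff the architecture is fork-free. For the class of all fork-free tree-shaped networks with $k\ge1$ imports, it is $(k+1)$-ExpTime-complete. Without a bound on $k$, it is decidable but not elementary.*

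## 9 Conclusions

Importing only the consequences of an ontology transfers less information than model agreement, but with role inclusions or nominals it makes reasoning much harder. Two imports are enough for undecidability. For $\mathcal{ALCH}$ and $\mathcal{ALCHI}$, the decidable tree architectures are exactly the fork-free ones, and even these admit no common elementary bound. This gives a computational reason to define semantic importing through models, as Kazakov and Ponomaryov did. It also shows that the decidability of interpolant existence for two formulas does not extend to sequences of three in GF and FO².

We have not classified the architectures for logics with nominals, or for logics with both role inclusions and counting. Transitivity in the absence of role inclusions and nominals also remains open, as does deductive importing in OWL 2 EL.

## Appendix: Proof of Theorem 5

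Put $N_0=n$ and $N_j=2^{N_{j-1}}$ for $1\le j\le k$.

### The source problem

A *ring machine* has a finite control and $N$ initially blank cells. In move $m=0,1,\dots$ it scans cell $m\bmod N$. An adversary chooses a bit $D$, and then the player chooses a bit $D'$. A transition function determines the new state and the new content of the scanned cell. Its arguments are the state, the scanned symbol, the two bits, and whether the cell is the last one. The player wins if the rejecting state is never entered.

A ring machine can simulate a halting alternating Turing machine on $N$ cells, with a bounded number of passes per step. The first pass writes the input from the finite control. For a left move, the player marks the cell preceding the head, and a missing or incorrect mark causes rejection. After acceptance the machine idles.

Alternating $k$-fold exponential space equals $(k+1)$-ExpTime [Chandra et al., 1981]. Hence it is $(k+1)$-ExpTime-hard to decide, given a ring machine and $n$ in unary, whether the player wins on $N_k$ cells.

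### The intended behaviour

Time advances by one along each $r$-edge or $t$-edge, starting from 0. Every positive time is a *0-tick*. The $j$-ticks are numbered from 0 and grouped into *rounds* of $N_j$ consecutive ticks. The $(j+1)$-ticks are the times immediately after the last tick of such a round.

An *address* is a tuple $w=(w_1,\dots,w_k)$ with $0\le w_j<N_j$. Bits are numbered from the least significant one. We say that bit $i$ of $w_j$ is *drawn* at $(j-1)$-tick number $i$. All draws occur at different times. Those for $w_j$ precede those for $w_{j+1}$, and all precede the first $k$-tick.

A path with address $w$ is intended to behave as follows.

**(I)** $T_j$ holds exactly at the $j$-ticks, and $R_j$ exactly at the last tick of each of their rounds. For $j<k$, $F_j$ holds up to and including the first occurrence of $R_j$.

**(II)** At $(j-1)$-tick number $mN_{j-1}+i$, where $0\le i<N_{j-1}$, the value of $B_j$ is bit $i$ of $(w_j-m)\bmod N_j$.

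### The ontology

We write propositional constraints for role-free concept inclusions. An update $X:=\psi$ abbreviates

$$\psi\sqsubseteq\forall r.X\sqcap\forall t.X,\qquad\neg\psi\sqsubseteq\forall r.\neg X\sqcap\forall t.\neg X.$$

A conditional update keeps the old value when its condition fails.

A counter modulo $n$ directly enforces (I) for $T_0$ and $R_0$. We put $S_0\equiv\top$. There are $n$ stored bits $M_{1,0},\dots,M_{1,n-1}$, and $M_1$ stands for $M_{1,i}$ at the 0-ticks whose number is $i$ modulo $n$. For $j\ge2$, $M_j$ is a single concept name. For $1\le j\le k$ we use the following axioms, where $\oplus$ is exclusive or.

- **(a)** $T_j:=R_{j-1}$ and $F_{j-1}:=F_{j-1}\wedge\neg R_{j-1}$.
- **(b)** $R_j\to T_j$ and $T_j\wedge S_j\to(R_j\leftrightarrow Z_j)$.
- **(c)** $T_{j-1}\wedge S_{j-1}\wedge\neg F_{j-1}\to(B_j\leftrightarrow M_j)$.
- **(d)** If $T_{j-1}\wedge S_{j-1}$, then $M_j:=B_j\oplus C_j$.
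- **(e)** If $T_{j-1}$, then $S_j:=C_j\wedge\neg B_j$ and $C_j:=R_{j-1}\vee(C_j\wedge\neg B_j)$.
- **(f)** If $T_{j-1}\wedge F_{j-1}$, then $Z_j:=Z_j\wedge B_j$.
- **(g)** $A_j\equiv\exists r.(T_{j-1}\sqcap F_{j-1})$ and $A_j\sqsubseteq(\forall r.B_j\sqcap\forall t.\neg B_j)\sqcup(\forall r.\neg B_j\sqcap\forall t.B_j)$.

For the machine, each element has exactly one state, one *scanned* symbol and one *stored* symbol. The remaining axioms say:

- If $T_k\wedge S_k$ holds, the scanned and stored symbols agree.
- If $T_k$ holds, the state is updated by the transition function applied to the state, the scanned symbol, $D$, $D'$ and $R_k$. If $S_k$ also holds, the stored symbol is updated likewise.
- The rejecting state is empty, and $\top\sqsubseteq\exists r.D\sqcap\exists r.\neg D$.
- The concept $\mathit{Start}$ makes all $F_j,C_j,Z_j$ true. It makes all $T_j$, all stored bits, and $S_1,\dots,S_k$ false. It also sets the initial counter value, the initial state and a blank stored symbol.

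The *public* names are all $T_j,R_j,F_j,A_j$, the bits $D,D'$, the states and the scanned symbols. Let $\Omega_j$ consist of the public names, $r$, $t$, and $B_{j+1},\dots,B_k$. The ontology imports $\Omega_j$ from $\mathrm{Tw}(A_j)$, and the network has polynomial size. We show that $\mathit{Start}\sqsubseteq\bot$ is not entailed iff the player wins.

**Claim.** *Suppose that a path from $\mathit{Start}$ obeys the updates, and satisfies (I) and (II) for an address $w$ at all earlier times. Then at the current time the names $T_j$ and $F_j$ are as in (I), and:*

**(III)** *At $j$-tick $m$, for $j\ge1$, $S_j$ holds iff $w_j\equiv m\pmod{N_j}$, and $Z_j$ holds iff $w_j=N_j-1$.*

**(IV)** *At $(j-1)$-tick $mN_{j-1}+i$, with $m\ge1$ and $0\le i<N_{j-1}$, if $S_{j-1}$ holds then $M_j$ is bit $i$ of $(w_j-m)\bmod N_j$.*

*Proof.* The statement about $T_j$ and $F_j$ follows from (a). By (e), $C_j$ is true at a $(j-1)$-tick iff all earlier bits $B_j$ of that round were zero. So after round $m$, $S_j$ says that $w_j-m$ is zero modulo $N_j$. By (f), $Z_j$ says that all bits of the first round were one. This proves (III).

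The same description shows that $C_j$ is the borrow when subtracting one. Thus (d) stores a bit of the decremented value. If $S_{j-1}$ holds at the current tick, then the last write to $M_j$ took place at position $i$ of the preceding round. This follows from (III) if $j\ge2$, and from the counter if $j=1$. This proves (IV). ∎

### From a winning strategy to a countermodel

Take the elements $(h,w)$, where $h\in\{0,1\}^*$ and $w$ is an address. The time of $(h,w)$ is $|h|$, and $D$ is the last bit of $h$ (false if $h$ is empty). Elements of time 0 belong to $\mathit{Start}$.

For $d\in\{0,1\}$, add an $r$-edge from $(h,w)$ to $(hd,w)$. If a bit is drawn at time $|h|+1$, also add $t$-edges to the elements $(hd,w')$, where $w'$ is $w$ with that bit flipped.

Interpret the names according to (I), (II), the updates and the definition of $A_j$. At the $k$-ticks, take $D'$ and the scanned symbol from the play in which the player follows the strategy against the bits $D$. Outside their ticks, give $B_j$, $D'$ and the scanned symbol fixed default values.

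The Claim gives (b) and (c), and the flipped bit gives (g). By (III), the element $(h,w)$ stores the content of cell $w_k$. So the machine axioms hold as well.

Public names depend only on $h$, and $B_i$ depends only on $h$ and $w_i$. Deleting $w_j$ is therefore an $\Omega_j$-covering. Its image has no self-loops, and at each element of $A_j$ the $r$-successors and the $t$-successors coincide. With $u=r\cap t$, the image is a model of $\mathrm{Tw}(A_j)$. By Lemma 3, all imported consequences hold.

### From a countermodel to a winning strategy

Take an $\omega$-saturated countermodel, and write $\sim_i$ for $\Omega_i$-bisimilarity. Then $\sim_i$ refines $\sim_{i+1}$.

At each time we maintain a family of elements $x_w$, indexed by all assignments to the bits drawn so far. The family is *nested* if, for $1\le i\le k$, we have $x_w\sim_i x_{w'}$ whenever $w$ and $w'$ agree on the drawn bits of components $i+1,\dots,k$. In particular, all members of a nested family agree on the public names.

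*Advancing a family.* Let $R\in\{r,t\}$. Any $R$-successor of one member of a nested family extends to a nested family $(y_w)$ of $R$-successors. To see this, treat the indices one at a time. For a new index $w$, choose a treated index $w'$ that agrees with it above component $i$, with $i$ as small as possible. Since $x_w\sim_i x_{w'}$, we can choose an $R$-successor $y_w\sim_i y_{w'}$ of $x_w$. If another treated index $w''$ agrees with $w$ above $i''$, then $i''\ge i$. So $w'$ and $w''$ also agree above $i''$, and $y_w\sim_{i''}y_{w'}\sim_{i''}y_{w''}$.

*The construction.* We begin with one element of $\mathit{Start}$ and maintain (I) and (II) at all members. If no bit is drawn at the next time, we advance along $r$. The axiom $\top\sqsubseteq\exists r.D\sqcap\exists r.\neg D$ lets us prescribe the next value of $D$.

Suppose instead that a bit of $w_j$ is drawn next. By the Claim and (g), all members lie in $A_j$. They are all $\sim_j$-equivalent, because no later component has been started. By Lemma 2(a), some member has $\Omega_j$-twins. Extend these to nested families $(y^r_w)$ and $(y^t_w)$ of $r$-successors and $t$-successors. All elements of both families are $\sim_j$-equivalent.

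By (g), $y^r_w$ and $y^t_w$ have opposite values of $B_j$. Assign to the extended index $(w,b)$ the one whose value is $b$. The new family is nested. For $i\ge j$ this is immediate. For $i<j$ we have $B_j\in\Omega_i$, so two extended indices that agree above $i$ select their elements from the same one of the two families.

*The invariants.* Each member ends a path through earlier members with compatible indices, so the Claim applies to it. It remains to check $R_j$ and $B_j$ for $j\ge1$.

By (b), $R_j$ is false outside the $j$-ticks. At $j$-tick $m$, all bits of $w_j$ have been drawn, so some member has $w_j=m\bmod N_j$. By (III) and (b), $R_j$ has the correct value at this member. Since $R_j$ is public, it is correct at all members.

During the first round of $(j-1)$-ticks, (II) holds by the choice of indices. Consider position $i$ of a later round. For $j=1$, (II) follows from (IV) and (c). For $j\ge2$ and any index $w$, let $w^*$ result from replacing $w_{j-1}$ by $i$. By (III), $S_{j-1}$ holds at $x_{w^*}$. So (IV) and (c) give the correct value of $B_j$ there. Since $x_w\sim_{j-1}x_{w^*}$ and $B_j\in\Omega_{j-1}$, the value is also correct at $x_w$.

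*The strategy.* No bit is drawn at a $k$-tick. The player can therefore advance the family to each $k$-tick with the adversary's bit as the value of $D$, and answer with the public value of $D'$.

By (III), the members satisfying $S_k$ at $k$-tick $m$ are those with $w_k\equiv m\pmod{N_k}$. By induction on moves, the members with $w_k=i$ store the content of cell $i$, and the public state is the state of the machine. The rejecting state is empty, so the strategy is winning.

Since $(k+1)$-ExpTime is closed under complement, this proves Theorem 5. ∎
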